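\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\z}{\mathbf z}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Cr}{\mathscr C}
\newcommand{\D}{\mathscr D}

\title{Recursive memorization in the interacting particle system method: a relative error bounded uniformly in the jump rates and the observation time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chraibi, Dutfoy, Galtier and Garnier introduced the IPS+M method for the reliability assessment of piecewise deterministic Markov processes (PDMPs). They proved that its asymptotic variance is at most that of the interacting particle system (IPS) method. We show that this gain does not remove the rare event difficulty. When $m\ge2$ failures of rate $\epsilon$ are needed, the relative variance of IPS+M on a fixed grid is at least of order $\epsilon^{1-m}$, whatever the potential functions.

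We propose a method, IPS+RM, that applies memorization recursively and merges trajectories by classes. Its asymptotic variance is at most that of IPS+M for every model and every choice of potentials. If the transition probabilities between classes depend on the physical variables by at most a factor $\kappa$, its relative variance is bounded for every sample size, uniformly in the jump rates, the probabilities of failure on demand and the observation time. No potential function is needed. The bound follows from an almost sure estimate, and its leading constant is optimal.
\end{abstract}

\section{Introduction}

An industrial system couples physical variables, which obey differential equations, with components that fail, are repaired and are switched by control mechanisms. Such a system is naturally described by a PDMP \cite{davis}. Its failure usually requires several component failures, so naive Monte Carlo simulation seldom observes it.

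The IPS method \cite{dmg} alternates between extending trajectories and selecting them according to potential functions. For a reliable system, most extensions coincide with a single deterministic trajectory. The IPS+M method of Chraibi, Dutfoy, Galtier and Garnier \cite{source} computes the weight of this trajectory exactly and samples the others with Labeau's memorization method \cite{labeau}. Their main theorem is a central limit theorem whose variance satisfies $\sigma^2_{M,G}\le\sigma^2_{IPS,G}$. It does not bound the error at a given sample size $N$, nor as the components become more reliable. In their dam experiment IPS+M has a larger variance than naive Monte Carlo.

We strengthen this theorem in two ways. First, we construct a method with
\[
\sigma^2_{RM,G}\le\sigma^2_{M,G}\le\sigma^2_{IPS,G}
\]
under the same assumptions (Theorem \ref{th:red}). Second, we obtain a non-asymptotic guarantee. Group the trajectories into $m$ ordinary classes and one critical class, for instance by their number of failed components. Suppose that the transition probabilities between classes, over a window of time, are determined by the classes up to a factor $\kappa$. Then the estimator of the probability $p$ of reaching the critical class lies \emph{almost surely} in $[p/K,Kp]$, and its relative variance is at most $(K-1)^2/(4KN)$ (Theorem \ref{th:main}). The constant $K$ is bounded independently of the transition probabilities and of the observation time. It tends to $\kappa^{2m-1}$ as the windows are refined, and this limit cannot be improved (Proposition \ref{pr:sharp}). No choice of potentials gives IPS or IPS+M such a guarantee with a bounded number of propagations (Theorem \ref{th:lower}).

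Later work on these problems has determined the optimal potentials of the IPS method \cite{optimal}, which are subject to our lower bound, and has developed adaptive importance sampling for PDMPs, with a proof of consistency and asymptotic normality \cite{chennetier}. Bounded relative error is classical for importance sampling in Markov chains whose transition probabilities are powers of a small parameter \cite{shahabuddin,juneja,zva}, and for non-Markovian systems over a fixed horizon \cite{hsn}. Long horizons are treated in \cite{nakayama} through bounds that rely on regeneration. Our estimator is unbiased and uses neither a small parameter nor regeneration. To our knowledge, a relative error bound that is uniform in both the rates and the horizon is new for PDMPs.

Several ingredients have precedents. Keeping one weighted representative per class goes back to Chen \cite{chen}. It is related to the weighted ensemble method \cite{huber} and to particle methods that sample per mode \cite{blom,krystul}; the mode is integrated out in \cite{goswami}. We stop the recursion by a form of Russian roulette. The first inequality of Lemma \ref{le:mart} is a finite-horizon version of a bound in \cite{was}, and controlling weights by a supersolution is standard in rare event simulation \cite{dupuis}. Lemma \ref{le:comp} is a counterpart, for finite horizons and time-varying matrices, of entrywise perturbation bounds for stationary distributions \cite{ocinneide}.

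Section \ref{s:model} describes the model and Section \ref{s:ips} recalls the two existing methods. Section \ref{s:rm} introduces IPS+RM, and Section \ref{s:unif} proves the uniform bound. Section \ref{s:ex} checks its assumptions on the two systems of \cite{source}.

\section{A model of the system}\label{s:model}

\subsection{The process}

Let $Z_t=(X_t,M_t)$, $0\le t\le t_f$, be a non-explosive PDMP, where $X_t$ gathers the physical variables and $M_t$ the statuses of the components. We write $\Z_t=(Z_s)_{s\le t}$. A jump is either spontaneous, with a state-dependent rate, or forced by a boundary. At a forced jump, the outcome intended by the control mechanism is called nominal, and the other outcomes are failures on demand. A \emph{deviation} is a spontaneous jump or a failure on demand.

Let $\z$ be a trajectory of length $s\le t$. We denote by $\mathbf a(\z,t)$ its extension up to time $t$ without deviation. This is the preponderant trajectory of \cite{source}, and we assume that it has finitely many jumps. We denote by $q(\z,t)$ the probability of a deviation in $(s,t]$.

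\subsection{Classes and memorization}

A \emph{class map} is a measurable map $\cl$ from trajectories to $\mathcal I=\{0,\dots,m-1,*\}$. We require that the initial class is $0$, that the class changes only at deviations, and that the class $*$ is never left. The main example is the number of failed components, replaced by $*$ once it has reached $m$.

Let $\pi_b(\z,t)$ be the probability that the first deviation occurs in $(s,t]$ and results in class $b$, so that $q=\sum_b\pi_b$. Let $\Pi_b$ be the law, given this event, of the trajectory stopped at that deviation. We have
\[
\pi_b(\z,t)=\int_s^t\bar F(r)\lambda_b(r)\,dr+\sum_{r\in(s,t]}\bar F(r)k_b(r).
\]
Here $\bar F(r)$ is the probability of no deviation in $(s,r)$, $\lambda_b(r)$ is the rate of spontaneous jumps into class $b$, and $k_b(r)$ is the probability of a failure on demand into class $b$. All three are evaluated along $\mathbf a(\z,t)$. One run along this trajectory therefore gives every $\pi_b$, and each $\Pi_b$ can then be sampled by inversion. This is the memorization method, applied class by class.

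If $u(\z)$ is the conditional expectation given $\z$ of a bounded function of the trajectory, the strong Markov property gives
\begin{equation}\label{eq:first}
u(\z)=(1-q)\,u(\mathbf a(\z,t))+\sum_b\pi_b\,\Pi_b(u).
\end{equation}

\subsection{Reliability assessment}

We want to estimate $p_h=\E[h(\Z_{t_f})]$ for a bounded function $h$. For an event $A$ we write $p_A$ when $h=\mathbf 1_A$. Let $S$ be the entrance time in the class $*$, and let $\Cr=\{S\le t_f\}$. We assume $p_\Cr>0$ whenever this event is used. The failure $\D$ of the system is usually defined by a physical threshold, and we will relate it to $\Cr$ by the condition
\begin{equation}\tag{D}\label{D}
\D\subset\Cr,\qquad \Prob(\D\mid\Z_S)\ge\omega>0\quad\text{on }\{S\le t_f/2\}.
\end{equation}
For instance, $\omega$ may be the probability that no repair occurs while the physical variable moves to its threshold.

\section{The IPS and IPS+M methods}\label{s:ips}

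\subsection{A common formulation}

Let $\tau_k=kt_f/n$, and let $V_k(\cdot\mid\z)$ be the law of $\Z_{\tau_{k+1}}$ given $\Z_{\tau_k}=\z$. The potentials $G_0,\dots,G_{n-1}$ are functions of the trajectory up to $\tau_0,\dots,\tau_{n-1}$. As in \cite{source}, they are bounded above and away from zero. We put $U_k=\prod_{j\le k}G_j$, $U_{-1}=1$ and $u_k=\E[h(\Z_{t_f})\mid\Z_{\tau_k}]$.

A \emph{cloud} issued from $\z$ is a random, finitely supported probability measure $\mu$ on the extensions of $\z$ up to $\tau_{k+1}$, such that $\E\mu=V_k(\cdot\mid\z)$. Each rule for generating clouds defines a particle method, as follows. Let $\eta_0^N$ be the empirical measure of $N$ independent initial states. For $k=0,\dots,n-1$:
\begin{itemize}
\item \emph{Selection.} Draw $\z^1_k,\dots,\z^N_k$ independently from $G_k\,\eta_k^N/\eta_k^N(G_k)$.
\item \emph{Propagation.} Generate independent clouds $\mu^i$ from the $\z_k^i$, and set $\eta^N_{k+1}=N^{-1}\sum_i\mu^i$.
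\end{itemize}
The estimator is $\hat p_h=\eta_n^N(h/U_{n-1})\prod_{k<n}\eta_k^N(G_k)$.

For IPS, the cloud is a Dirac mass at a draw from $V_k(\cdot\mid\z)$. For IPS+M, it is
\[
(1-q_k)\,\delta_{\mathbf a(\z,\tau_{k+1})}+q_k\,\delta_{\mathbf y},\qquad q_k=q(\z,\tau_{k+1}),
\]
where $\mathbf y$ is drawn from the law $\bar V_k(\cdot\mid\z)$ conditioned on a deviation. In \cite{source}, identical particles share one copy of $\mathbf a$, which gives the same measure $\eta_{k+1}^N$. We write $s_k^2(\z)$ for the variance of $\mu(u_{k+1})$ when $\mu$ is issued from $\z$. Thus
\begin{equation}\label{eq:s}
s^2_{k,IPS}=\Var_{V_k}(u_{k+1}),\qquad s^2_{k,M}=q_k^2\Var_{\bar V_k}(u_{k+1}).
\end{equation}

\subsection{Properties of the estimators}

\begin{proposition}\label{pr:clt}
For any rule generating clouds, $\hat p_h$ is unbiased and strongly consistent, and $\sqrt N(\hat p_h-p_h)$ converges in law to a centered Gaussian variable with variance
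\begin{equation}\label{eq:sigma}
\Var(u_0)+\sum_{k=0}^{n-1}\left\{\E[U_k]\;\E\left[\frac{u_k^2+s_k^2}{U_k}\right]-p_h^2\right\}.
\end{equation}
\end{proposition}

\begin{proof}
We use the following result \cite[Sections 7.4 and 9.4]{delmoral}. Consider a Feynman--Kac model with unnormalized measures $\gamma_k$ and potentials bounded above and away from zero, and let $F$ be bounded. With multinomial selection, the particle estimator of $\gamma_n(F)$ is unbiased, strongly consistent and asymptotically normal. Its asymptotic variance is $\sum_{k=0}^n\{\gamma_k(1)\gamma_k(F_k^2)-\gamma_n(F)^2\}$, where $F_k$ is the image of $F$ by the Feynman--Kac semigroup from $k$ to $n$.

Our algorithm is the particle approximation of such a model on the space of clouds. The initial cloud is $\delta_{Z_0}$ and the potential is $\mu\mapsto\mu(G_k)$. A transition draws $\z$ from $G_k\mu/\mu(G_k)$ and generates a cloud from it. Since clouds have mean $V_k$, induction on $k$ shows that $\gamma_{k+1}$ is the law of a cloud issued from $\Z_{\tau_k}$, weighted by $U_k$. For $F(\mu)=\mu(h/U_{n-1})$ we get in the same way $F_k(\mu)=\mu(u_k/U_{k-1})$. Hence $\gamma_n(F)=p_h$, $\gamma_{k+1}(1)=\E[U_k]$ and $\gamma_{k+1}(F_{k+1}^2)=\E[(u_k^2+s_k^2)/U_k]$.
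\end{proof}

\begin{lemma}\label{le:mart}
For every $N$ and all potentials,
\begin{equation}\label{eq:low}
\Var(\hat p_h)\ge\frac1N\sum_{k=0}^{n-1}\big(\E[s_k(\Z_{\tau_k})]\big)^2 .
\end{equation}
Suppose moreover that $U_0$ is constant, that $0\le h\le U_n$ for some bounded function $U_n$, and that every cloud issued from $\z$ at a step $k<n$ satisfies $\mu(U_{k+1})\le U_k(\z)$. Then $\Var(\hat p_h)\le(n+1)U_0\,p_h/N$.
\end{lemma}

\begin{proof}
Put $\Gamma_k=\prod_{j\le k}\eta_j^N(G_j)$, $\Gamma_{-1}=1$ and $Y_k=\Gamma_{k-1}\eta_k^N(u_k/U_{k-1})$. Then $Y_n=\hat p_h$ and
\begin{equation}\label{eq:incr}
Y_{k+1}=\frac1N\sum_{i=1}^N\frac{\Gamma_k\,\mu^i(u_{k+1})}{U_k(\z_k^i)}.
\end{equation}
Given the past before selection, the summands are independent and identically distributed with mean $Y_k$. So $(Y_k)$ is a martingale. Conditioning also on the selection, and then using Jensen's inequality, we get
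\[
\E(Y_{k+1}-Y_k)^2\ge\frac1{N^2}\E\sum_i\frac{\Gamma_k^2s_k^2(\z^i_k)}{U_k^2(\z^i_k)}\ge\frac1N\left(\E\left[\frac{\Gamma_k}N\sum_i\frac{s_k(\z^i_k)}{U_k(\z^i_k)}\right]\right)^2 .
\]
By unbiasedness at step $k$, the last expectation is $\E[s_k(\Z_{\tau_k})]$. This proves \eqref{eq:low}.

Under the additional assumptions, $\eta_k^N(G_k)\le1$ for $k\ge1$, so $\Gamma_k\le U_0$. Backward induction gives $u_k\le U_k$. The summands in \eqref{eq:incr} then lie in $[0,U_0]$, and so does $u_0$. Each of the $n$ increments of the martingale, and $Y_0$ itself, has variance at most $U_0p_h/N$.
\end{proof}

\section{The IPS+RM method}\label{s:rm}

\subsection{The issue with several failures}

An IPS+M cloud forces one deviation, after which the trajectory follows the original law. Several failures within one step therefore remain rare, and selection cannot compensate for this.

Consider the following \emph{redundant system}, where $m\ge2$, $\kappa_0\ge1$, $t_f$ and $\omega$ are fixed and the class $m$ is identified with $*$. Before time $S$, the only deviations are spontaneous jumps of two kinds. Jumps from class $a$ to class $a+1$ have total rate in $[\epsilon,\kappa_0\epsilon]$. For $a\ge1$, jumps from class $a$ to class $a-1$ have total rate in $[1,\kappa_0]$. The event $\D$ satisfies \eqref{D}.

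\begin{theorem}\label{th:lower}
There is $c>0$ such that, for all small $\epsilon$, all $N$ and $n$, and all potentials,
\[
\frac{\Var(\hat p_\D^{\,IPS})}{p_\D^2}\ge\frac{c}{Nn^{m-1}\epsilon^{m}},\qquad
\frac{\Var(\hat p_\D^{\,M})}{p_\D^2}\ge\frac{c}{Nn^{m}\epsilon^{m-1}} .
\]
In particular, IPS+M needs $Nn\ge c^{1/m}\epsilon^{-(m-1)/m}$ propagations to reach a relative variance of $1$.
\end{theorem}

\begin{proof}
From class $a$, the probability of reaching $*$ before $t_f$ is at most $(\kappa_0\epsilon t_f)^{m-a}$. In particular $p_\D\le(\kappa_0\epsilon t_f)^m$. Let $\Delta=t_f/n$, and fix one of the at least $n/2$ indices $k$ with $\tau_k+\Delta/2\le t_f/2$. For small $\epsilon$, the trajectory $\z=\Z_{\tau_k}$ has class $0$ with probability at least $1/2$.

For such a $\z$, let $A=\{S\le\tau_k+\Delta/2\}$. Considering $m$ consecutive upward jumps, and then a single one, gives
\[
V_k(A\mid\z)\ge e^{-2\kappa_0t_f}\frac{(\epsilon\Delta/2)^m}{m!},\qquad q_k\ge\frac{\epsilon\Delta}2 .
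\]
By \eqref{D}, the mean of $u_{k+1}$ given $A$ is at least $\omega$. Under both $V_k$ and $\bar V_k$, its unconditional mean is at most $(\kappa_0\epsilon t_f)^{m-1}\le\omega/2$. Its variance under either law is therefore at least $\omega^2/4$ times the probability of $A$ under that law. Since $\bar V_k(A\mid\z)=V_k(A\mid\z)/q_k$, formula \eqref{eq:s} gives
\[
s^2_{k,IPS}(\z)\ge c'(\epsilon\Delta)^m,\qquad s^2_{k,M}(\z)\ge c'(\epsilon\Delta)^{m+1},
\]
where $c'>0$ depends only on the fixed parameters. Insert these bounds in \eqref{eq:low} and divide by $p_\D^2$. The last claim follows from $(Nn)^m\ge Nn^m$.
\end{proof}

\subsection{Recursive propagation}

Fix $\rho\in(0,1)$ and a multiple $L$ of $n$. Divide $[0,t_f]$ into $L$ \emph{windows} of length $\delta=t_f/L$. A particle is a pair $(\z,w)$ formed by a trajectory and a weight. Within a window ending at time $t$, we use two operations.
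\begin{itemize}
\item \emph{Splitting $(\z,w)$ with factor $\xi$} replaces it by the \emph{finished} particle $(\mathbf a(\z,t),w(1-\xi q))$ and by one \emph{pending} particle $(\mathbf y_b,w\xi\pi_b)$ for each class $b$, where $\mathbf y_b$ is drawn from $\Pi_b$. Particles of zero weight are dropped.
\item \emph{Merging} a set of particles keeps one of them in each class. It is drawn proportionally to the weights and receives the total weight of its class.
\end{itemize}
The cloud issued from $\z$ at time $\tau_k$ starts as the single particle $(\z,1)$. Its descendant without deviation is called the \emph{leader}. The following steps are carried out in each window up to $\tau_{k+1}$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\begin{enumerate}
\item Split every particle with factor $1$.
\item While there are pending particles:
\begin{enumerate}
\item merge the pending particles;
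\item draw $\xi=1/\rho$ with probability $\rho$, and $\xi=0$ otherwise;
\item split each pending particle with factor $\xi$ if its probability $q$ is at most $\rho$. Otherwise extend it up to $t$ by ordinary simulation and declare it finished.
\end{enumerate}
\item Merge the finished particles other than the leader.
\end{enumerate}
\end{minipage}}
\end{center}

We call IPS+RM the particle method that uses these clouds. It can also be run without selection. We then generate $N$ independent clouds $\mu^i$ over the whole of $[0,t_f]$ and set
\[
\bar p_h=\frac1N\sum_{i=1}^N\mu^i(h).
\]
For a deterministic initial state, this is IPS+RM with $n=1$.

The loop stops at the latest when $\xi=0$. Step 1 handles at most $m+2$ particles, and each pass of the loop at most $m+1$. Over $[0,t_f]$, the expected length of time over which the flow is integrated is thus at most $3(m+2)t_f/(1-\rho)$. This is the cost of a bounded number of ordinary trajectories. The expected number of random draws made by splitting and merging is $O(m^2L/(1-\rho))$.

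\subsection{Variance reduction}

\begin{theorem}\label{th:red}
The procedure above generates a cloud of the form $\mu=(1-q_k)\delta_{\mathbf a(\z,\tau_{k+1})}+q_k\bar\mu$, where $\bar\mu$ is a random probability measure with mean $\bar V_k(\cdot\mid\z)$. For every bounded $h$ and all potentials, the IPS+RM estimator is unbiased, strongly consistent and asymptotically normal, with variance
\[
\sigma^2_{RM,G}=\sigma^2_{M,G}-\sum_{k=0}^{n-1}\E[U_k]\;\E\left[\frac{q_k^2\Var_{\bar\mu}(u_{k+1})}{U_k}\right]\le\sigma^2_{M,G}.
\]
\end{theorem}

\begin{proof}
Every operation preserves the total weight. Weights remain nonnegative because $\xi q\le1$. Let $f$ be bounded, let $u(\mathbf y)=\E[f(\Z_{\tau_{k+1}})\mid\mathbf y]$, and consider the sum of $w\,u(\mathbf y)$ over all current particles $(\mathbf y,w)$.

Merging and ordinary simulation preserve the conditional mean of this sum. So does splitting, by \eqref{eq:first} and $\E\xi=1$. The sum is thus a bounded martingale, and the procedure terminates almost surely. Hence $\E\mu(f)=u(\z)$.

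The leader is only split with factor $1$ and is never merged, so its final weight is $1-q_k$. This gives the form of $\mu$ and the mean of $\bar\mu$. By the law of total variance,
\[
s^2_{k,RM}=q_k^2\Var\big(\bar\mu(u_{k+1})\big)=s^2_{k,M}-q_k^2\,\E\big[\Var_{\bar\mu}(u_{k+1})\mid\z\big].
\]
Proposition \ref{pr:clt} completes the proof.
\end{proof}

\section{A uniform bound on the relative error}\label{s:unif}

\subsection{Assumption and statement}

\noindent\textbf{Assumption (R).} There are $\kappa\ge1$, $\theta\in(0,\rho^2]$ and a nonnegative matrix $R$ on $\mathcal I$, with row sums at most $\theta$ and with zero row $*$, that have the following property. For every window $(t-\delta,t]$ and every trajectory $\z$ of class $a\ne*$ and length $s\in[t-\delta,t]$,
\[
\pi_b(\z,t)\le R_{ab}\ \text{ for all } b,\qquad
\pi_b(\z,t)\ge R_{ab}/\kappa\ \text{ for } b\ne a\text{ if } s=t-\delta .
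\]

The algorithm uses neither $R$ nor $\kappa$. The entries of $R$ may have unrelated orders of magnitude, and nothing else is assumed about the flow.

Suppose for example that all deviations before $S$ are spontaneous, and that the total rate from class $a$ into class $b$ lies in $[\lambda_{ab},\kappa_0\lambda_{ab}]$. Then (R) holds with
\begin{equation}\label{eq:spont}
R_{ab}=\delta\kappa_0\lambda_{ab},\qquad\theta=\delta\kappa_0\max_a\sum_b\lambda_{ab},\qquad\kappa=\kappa_0e^\theta,
\end{equation}
as soon as $\delta$ is small enough for $\theta\le\rho^2$. Failures on demand are covered in Section \ref{s:ex}.

From now on, $C$ denotes constants that depend only on $m$, $\kappa$ and $\rho$. They can be taken nondecreasing in $\kappa$.

\begin{theorem}\label{th:main}
Assume (R) and $L\ge nm$. There is a constant $C$ such that, with
\[
K=\kappa^{2m-1}\big[1+C\big(\sqrt\theta+n/L\big)\big],
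\]
the following holds for every $N\ge1$. In (a) and (b) we take $n=1$.
\begin{itemize}
\item[(a)] Almost surely, $p_\Cr/K\le\bar p_\Cr\le Kp_\Cr$. Moreover
\[
\frac{\Var(\bar p_\Cr)}{p_\Cr^2}\le\frac{(K-1)^2}{4KN}.
\]
\item[(b)] If $0\le h\le\mathbf 1_\Cr$ and $p_h>0$, then $\Var(\bar p_h)\le Kp_\Cr\,p_h/N$, and for $0<x\le1$,
\[
\Prob\big(|\bar p_h-p_h|\ge xp_h\big)\le2\exp\left(-\frac{Nx^2p_h}{3Kp_\Cr}\right).
\]
\item[(c)] For any $n$ there are potentials, with $U_k$ a function of the current class, such that the IPS+RM estimator satisfies $\Var(\hat p_h)\le2(n+1)Kp_\Cr\,p_h/N$ whenever $0\le h\le\mathbf 1_\Cr$.
\end{itemize}
\end{theorem}

The proof rests on the fact that, for each realization of the algorithm, the weights of the classes evolve like the law of a time-inhomogeneous Markov chain on $\mathcal I$. We first compare the hitting probabilities of such chains.

\subsection{Comparison of hitting probabilities}

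Call a matrix $P$ on $\mathcal I$ \emph{absorbing} if it is stochastic and $P_{**}=1$. Call $v\in[0,1]^{\mathcal I}$ a \emph{profile} if $v_*=1$. Inequalities between vectors or matrices are entrywise. For a profile $v$ and $x>0$, define
\[
d_v(y)=\#\{a\ne*:v_a>y\},\qquad (T_xv)_a=\int_0^{v_a}x^{d_v(y)}\,dy .
\]
Define $\tilde T_x$ in the same way with $\min(d_v,m-1)$ in place of $d_v$. Both operators fix the profile $\mathbf 1_*$. For $\chi\ge1$ we have
\[
T_\chi v\le\chi^mv,\qquad T_{1/\chi}v\ge\chi^{-m}v,\qquad\tilde T_{1/\chi}v\ge\chi^{1-m}v .
\]

\begin{lemma}\label{le:comp}
Let $v\le v'$ be profiles. Let $P,P'$ be absorbing matrices such that $\alpha P_{ab}\le P'_{ab}\le\beta P_{ab}$ for $a\ne b$, where $0<\alpha\le1\le\beta$. Put $\chi=\beta/\alpha$.
\begin{itemize}
\item[(i)] If $Pv\le v'$, then $P'T_\chi v\le T_\chi v'$.
\item[(ii)] If $Pv\ge v'$, then $P'T_{1/\chi}v\ge T_{1/\chi}v'$. When $\alpha=1$, this also holds with $\tilde T$ in place of $T$.
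\end{itemize}
\end{lemma}

\begin{proof}
For the coordinate $*$, the claims follow from $d_v\le d_{v'}$. Fix $a\ne*$. Let $x=\chi$ in case (i) and $x=1/\chi$ in case (ii). Put $d(y)=\#\{b\notin\{a,*\}:v_b>y\}$ and
\[
\Phi(w)=\int_0^wx^{d_v(y)}dy,\qquad\Psi(w)=\int_0^wx^{d(y)}dy .
\]
Then $\Phi=x\Psi$ on $[0,v_a]$, and $\Phi-\Psi$ is constant on $[v_a,1]$. The function $\Psi$ is increasing. It is concave in case (i) and convex in case (ii). Finally, $d_{v'}(y)\ge1+d(y)$ for $y<v'_a$.

(i) For every $b$,
\[
P'_{ab}\big(\Phi(v_b)-\Phi(v_a)\big)\le\beta P_{ab}\big(\Psi(v_b)-\Psi(v_a)\big).
\]
For $v_b>v_a$ this follows from $P'_{ab}\le\beta P_{ab}$, and for $v_b<v_a$ from $\chi P'_{ab}\ge\beta P_{ab}$. Sum over $b$ and apply Jensen's inequality. Since $\beta\le\chi$ and $v_a\le v'_a$,
\[
(P'T_\chi v)_a\le\chi\Psi(v_a)+\beta\big(\Psi(v'_a)-\Psi(v_a)\big)\le\chi\Psi(v'_a)\le(T_\chi v')_a .
\]

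(ii) The inequalities $P'_{ab}\ge\alpha P_{ab}$ and $P'_{ab}/\chi\le\alpha P_{ab}$ give in the same way
\[
\sum_bP'_{ab}\Phi(v_b)\ge\Phi(v_a)+\alpha\big(\Psi(v'_a)-\Psi(v_a)\big)\ge\chi^{-1}\Psi(v'_a)\ge(T_{1/\chi}v')_a .
\]
If $\alpha=1$, the first inequality reads $\sum_bP'_{ab}\Phi(v_b)\ge\Phi(v'_a)$. Truncating $d_v$ at $m-1$ only adds a constant to $\Phi$ on $[\min_bv_b,1]$, so this inequality persists. We conclude with $d_v\le d_{v'}$.
\end{proof}

Let $\mathcal P$ be the set of absorbing matrices with $R_{ab}/\kappa\le P_{ab}\le R_{ab}$ for $a\ne b$. Let $Q\in\mathcal P$ have off-diagonal entries $R_{ab}/\kappa$. Starting from $v(0)=\overline v(0)=\underline v(0)=\mathbf 1_*$, define, coordinate by coordinate,
\[
v(j+1)=Qv(j),\qquad\overline v(j+1)=\max_{P\in\mathcal P}P\overline v(j),\qquad\underline v(j+1)=\min_{P\in\mathcal P}P\underline v(j).
\]
These are nondecreasing sequences of profiles, since the recursions preserve order and the first step is nondecreasing. Apply Lemma \ref{le:comp} with $P=Q$, $\alpha=1$ and $\beta=\kappa$. By induction on $j$,
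\begin{equation}\label{eq:box}
\overline v(j)\le T_\kappa v(j)\le\kappa^mv(j),\qquad\underline v(j)\ge\tilde T_{1/\kappa}v(j)\ge\kappa^{1-m}v(j).
\end{equation}

\subsection{The weights of a cloud}

Fix a realization of the algorithm and a window. We define matrices $A^0,A^1,\dots$ whose row $*$ is zero.
\begin{itemize}
\item For $a\ne*$, row $a$ of $A^0$ is the weighted average of the vectors $(\pi_b)_b$ over the particles of class $a$ in step 1. If there is no such particle, we take row $a$ of $R$.
\item For $j\ge1$, row $a$ of $A^j$ is $(\xi\pi_b)_b$ for the pending particle of class $a$ in the $j$th pass of the loop. It is zero if there is no such particle or no such pass.
\end{itemize}
By (R), ordinary simulation is never used outside the class $*$. Let $D^j$ be the diagonal matrix for which $D^j+A^j$ is stochastic. Merging preserves the weight of each class, and weight that has reached $*$ stays there. During the window, the row vector of class weights is therefore multiplied by the absorbing matrix
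\[
W=D^0+A^0D^1+A^0A^1D^2+\cdots .
\]
By (R), the matrix $W^0=D^0+A^0$ belongs to $\mathcal P$. Also $A^0\le R$, and $A^j\le R/\rho$ for $j\ge1$. Hence
\begin{equation}\label{eq:W}
(1-\theta/\rho)W^0\le W\le W^0+g(R),\qquad g(x)=\sum_{j\ge2}\rho^{1-j}x^j=\frac{x^2}{\rho-x}.
\end{equation}
The term $g(R)$ accounts for several deviations in one window. It can be much larger than $W^0$ in some entries, so we compare blocks of windows instead.

\begin{lemma}\label{le:block}
Let $\ell\ge m$ and $\ell\theta\le2m$. Let $B$ and $B^0$ be the products of the matrices $W$ and $W^0$ over $\ell$ consecutive windows. Then, for $a\ne b$,
\[
(1-\theta/\rho)^\ell B^0_{ab}\le B_{ab}\le(1+C/\ell)B^0_{ab}.
\]
\end{lemma}

\begin{proof}
The lower bound follows from \eqref{eq:W}. For the upper bound, let $H^i_{ab}$ be the sum, over self-avoiding paths from $a$ to $b$ with $i$ edges, of the product of the entries of $R$ along the path. Only $1\le i\le m$ can occur.

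Cutting a path at its successive last visits writes it as a self-avoiding path with a closed walk inserted at each vertex. The closed walks of length $l$ at a given vertex have total weight at most $\theta^l$. There are $\binom ji$ ways to share $j-i$ steps among $i+1$ closed walks. So $(R^j)_{ab}\le\sum_i\binom ji\theta^{j-i}H^i_{ab}$. For any power series $f$ with nonnegative coefficients and any $y>0$, it follows that
\begin{equation}\label{eq:loop}
f(R)_{ab}\le f(\theta+y)\sum_{i=1}^my^{-i}H^i_{ab}.
\end{equation}
In the other direction, we may follow a self-avoiding path at $i$ chosen steps and stay in place at the others. Any product $B^0$ of $\ell$ matrices of $\mathcal P$ thus satisfies
\begin{equation}\label{eq:paths}
B^0_{ab}\ge(1-\theta)^\ell\kappa^{-m}\sum_{i=1}^m\binom\ell iH^i_{ab}.
\end{equation}

Expand the product of the matrices $W^0+g(R)$, and use $W^0\le I+R$ in the terms containing $g(R)$. This gives $B\le B^0+f(R)$ with
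\[
f(x)=(1+x+g(x))^\ell-(1+x)^\ell .
\]
Take $c_0=\rho(1-\rho)/2$, $y=c_0/\ell$ and $x=\theta+y$. Then $x\le\rho-c_0$ and $x\le(2m+1)/\ell$, so $g(x)\le C/\ell^2$ and
\[
f(x)\le\ell g(x)e^{\ell(x+g(x))}\le C/\ell .
\]
Furthermore, $y^{-i}\le(m/c_0)^m\binom\ell i$ for $i\le m$, and $(1-\theta)^{-\ell}\le C$. Comparing \eqref{eq:loop} with \eqref{eq:paths} gives $f(R)_{ab}\le(C/\ell)B^0_{ab}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Let $\ell_0=\max\big(m,\min(L/n,\lfloor\theta^{-1/2}\rfloor)\big)$. Then
\[
m\le\ell_0\le L/n,\qquad\ell_0\theta\le m\sqrt\theta,\qquad1/\ell_0\le n/L+2\sqrt\theta .
\]
Cut each interval $[\tau_k,\tau_{k+1}]$ into blocks whose numbers of windows lie in $[\ell_0,2\ell_0)$. By Lemma \ref{le:block}, every block satisfies $\alpha B^0\le B\le\beta B^0$ off the diagonal, with $\alpha=(1-\theta/\rho)^{2\ell_0}$ and $\beta=1+C/\ell_0$. Therefore
\[
\chi=\beta/\alpha\le1+C(\sqrt\theta+n/L),
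\]
and the constant in $K$ can be chosen so that $\kappa^{2m-1}\chi^{2m}\le K$.

For a block of $\ell$ windows, the definitions give $B^0\overline v(j)\le\overline v(j+\ell)$ and $B^0\underline v(j)\ge\underline v(j+\ell)$. Lemma \ref{le:comp} now yields
\begin{equation}\label{eq:super}
B\,T_\chi\overline v(j)\le T_\chi\overline v(j+\ell),\qquad B\,T_{1/\chi}\underline v(j)\ge T_{1/\chi}\underline v(j+\ell).
\end{equation}
For a cloud $\mu$ over $[0,t_f]$, the weight $\mu(\Cr)$ is the entry $(0,*)$ of the product of the block matrices. Iterating \eqref{eq:super} backward from $\mathbf 1_*$ and using \eqref{eq:box}, we obtain almost surely
\begin{equation}\label{eq:sand}
\chi^{-m}\kappa^{1-m}v_0(L)\le\mu(\Cr)\le\chi^m\kappa^mv_0(L).
\end{equation}
The mean $p_\Cr$ lies in the same interval, whose endpoints have ratio at most $K$.

(a) The almost sure bound follows. A variable in $[x_1,x_2]$, $x_1>0$, with mean $p$ has variance at most $(x_2-p)(p-x_1)$. Maximizing over $p$ shows that its relative variance is at most $(x_2-x_1)^2/(4x_1x_2)$. This is at most $(K-1)^2/(4K)$, and the $N$ clouds are independent.

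(b) The variables $\mu^i(h)$ are independent, have mean $p_h$ and lie in $[0,Kp_\Cr]$. This gives the variance bound. The tail bound is the multiplicative Chernoff inequality.

(c) Let $\phi^k=T_\chi\overline v(L-kL/n)$ for $0\le k\le n$. Put $U_k(\z)=\phi^k_{\cl(\z)}+\phi^0_0$ and $G_k=U_k/U_{k-1}$. Since $p_\Cr>0$, we have $\phi_0^0>0$, so these potentials are admissible. By \eqref{eq:super}, every cloud satisfies $\mu(U_{k+1})\le U_k(\z)$. Also $U_n\ge\mathbf 1_\Cr$, and
\[
U_0=2\phi_0^0\le2\chi^m\kappa^mv_0(L)\le2Kp_\Cr .
\]
Lemma \ref{le:mart} gives the result. \qed

\subsection{The failure probability}

\begin{corollary}\label{co:D}
Assume (R), \eqref{D} and $L\ge2m$. Then $p_\Cr\le Cp_\D/\omega$. Consequently, for every $N$,
\[
\bar p_\D\le\frac C\omega\,p_\D\ \text{ almost surely},\qquad\frac{\Var(\bar p_\D)}{p_\D^2}\le\frac C{\omega N}.
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:sand} to the first $j$ windows and take expectations. For $m\le j\le L$ this gives
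\[
C^{-1}v_0(j)\le\Prob(S\le j\delta)\le Cv_0(j).
\]
Next use \eqref{eq:loop} with $f(x)=(1+x)^{4m}$ and $y=1$, together with \eqref{eq:paths} for $\ell=m$. Since $Q\le I+R$, we obtain $Q^{4m}\le CQ^m$ off the diagonal. We also have $Q^{4m}\ge(1-\theta)^{3m}Q^m$. Lemma \ref{le:comp}(i), with $P=Q^m$ and $P'=Q^{4m}$, then gives $v(4mi)\le Cv(mi)$ for all $i$.

Choose $i=\lfloor L/(2m)\rfloor\ge1$, so that $mi\le L/2$ and $4mi\ge L$. With constants changing from one inequality to the next,
\[
p_\Cr\le Cv_0(4mi)\le Cv_0(mi)\le C\,\Prob(S\le t_f/2)\le Cp_\D/\omega .
\]
Conclude with Theorem \ref{th:main}, using $\bar p_\D\le\bar p_\Cr$.
\end{proof}

The redundant system of Theorem \ref{th:lower} satisfies (R) by \eqref{eq:spont}, with $L$ independent of $\epsilon$. So $\bar p_\D$ reaches any prescribed relative precision with a number of operations that stays bounded as $\epsilon\to0$. On any fixed grid $(\tau_k)$ and for every $N$, Theorem \ref{th:main}(c) also shows that the variance of IPS+RM is $O(\epsilon^{m-1})$ times that of IPS+M, even when IPS+M uses its best potentials.

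\subsection{Optimality of the constant}

As $\theta\to0$ and $L\to\infty$, the bound of Theorem \ref{th:main}(a) tends to its value at $K=\kappa^{2m-1}$. It vanishes if in addition $\kappa\to1$. The next result shows that this limit is optimal for a given number of sampled initial states.

\begin{proposition}\label{pr:sharp}
Let $1<K_1<\kappa^{2m-1}$. There is a family of models, differing only by their initial law, that satisfy (R) with constant $\kappa$ for all large $L$ and have the following property. Take any estimator of $p_\Cr$ that is unbiased on the family and accesses the initial law only through $N$ independent draws. For some member of the family, its relative variance is at least $(K_1-1)^2/(4K_1N)$.
\end{proposition}

\begin{proof}
Choose $\kappa_0\in(1,\kappa)$ with $\kappa_0^{2m-1}>K_1$. The physical variable $X\in\{0,1\}$ is constant in time, with $\Prob(X=1)=w\in(0,1)$. The class is a birth and death process, stopped at $m=*$. Its birth and death rates are $(\kappa_0\epsilon,1)$ if $X=1$, and $(\epsilon,\kappa_0)$ if $X=0$. By \eqref{eq:spont}, (R) holds for large $L$.

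For birth rate $\lambda$ and death rate $\nu$, paths with more than $m$ births have probability $O(\lambda^{m+1})$. Therefore
\[
\lim_{\lambda\to0}\frac{\Prob(S\le t_f)}{\lambda^m}=\int_{0<t_1<\dots<t_m<t_f}e^{-\nu(t_m-t_1)}\,dt_1\cdots dt_m ,
\]
and this integral is equivalent to $t_f/\nu^{m-1}$ as $t_f\to\infty$. Let $p_x=\Prob(\Cr\mid X=x)$. Taking $t_f$ large and then $\epsilon$ small gives $p_1/p_0\ge K_1$.

The sample mean $\bar X$ is a complete sufficient statistic for $w$. Hence the unbiased estimator of smallest variance is $p_0+(p_1-p_0)\bar X$. At $w=p_0/(p_0+p_1)$, its relative variance is $(p_1-p_0)^2/(4p_0p_1N)$, which is at least the stated value.
\end{proof}

\section{Illustrations}\label{s:ex}

We check the assumptions analytically on the two systems of \cite{source}; we report no simulations. In both, $m=2$, the class is the number of failed components until both have failed, and each failed component is repaired at rate $\nu$.

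\subsection{The heated room}

Two heaters in passive redundancy keep the temperature in $[x_{\min},x_{\max}]$, where $x_{\min}>0$. We assume that the temperature starts in this interval and that one heater can bring it to $x_{\max}$. A heater is called upon at $x_{\min}$ and fails on demand with probability $\gamma$. Before $S$, the total rate of spontaneous failures lies in some interval $[\epsilon,\kappa_0\epsilon]$.

Before $S$, every trajectory without deviation follows the thermostat cycle, whose period we denote by $t_c$. For $t_f\ge4t_c$ we can choose $L\ge4$ with $\delta\in[t_c,2t_c)$. Each window then contains one or two demands along such a trajectory. Take
\[
R_{01}=R_{1*}=\kappa_0\epsilon\delta+2\gamma,\qquad R_{0*}=2\gamma^2,\qquad R_{10}=1-e^{-\nu\delta},
\]
and set the other entries to zero. For small $\epsilon$ and $\gamma$, the row sums are at most some $\theta<1$ that depends only on $\nu t_c$. Since $\bar F\ge1-\theta$, (R) holds with $\rho=\sqrt\theta$ and $\kappa=\max(\kappa_0,4)/(1-\theta)$.

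The system fails when the temperature becomes negative. Let $t_d$ be the time needed to cool from $x_{\max}$ to $0$ without heating. For $t_f>2t_d$, \eqref{D} holds with $\omega=e^{-2\nu t_d}$. By Corollary \ref{co:D}, the relative variance is $O(1/N)$, uniformly in $t_f$ and in small $\epsilon$ and $\gamma$, whatever their ratio.

\subsection{The dam}

The rates at which the two valves get stuck and are repaired do not depend on the water level. So \eqref{eq:spont} applies with $\kappa_0=1$, and $K\to1$ as the windows are refined. The reservoir fills only when both valves are stuck, and it then reaches its threshold within a time $t_d$. For $t_f>2t_d$, \eqref{D} holds with $\omega=e^{-2\nu t_d}$. The relative variance of $\bar p_\D$ is again $O(1/N)$, uniformly in $t_f$ and in the failure rate as it tends to zero.

\section{Conclusion}

Applying memorization recursively gives a particle method whose asymptotic variance never exceeds that of IPS+M. Under (R), it also gives a relative error bounded for every sample size, uniformly in the rates and the observation time, without potential functions.

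The guarantee has limits. The comparison in Theorem \ref{th:red} is at equal $N$, and a cloud costs $O(m)$ trajectories. The windows must be short enough for (R) to hold with $\theta<1$. The factor $\kappa^{2m-1}$ is unavoidable but grows quickly with the number of classes, and we have not optimized the constant $C$. Finally, the method removes the rarity of the transitions between classes, but not the factor $1/\omega$ that comes from the evolution inside the critical class. Reducing that factor, by finer classes or by selection, is a natural next step.

\begin{thebibliography}{99}
\bibitem{blom} H.~A.~P. Blom and E.~A. Bloem. Exact Bayesian and particle filtering of stochastic hybrid systems. \emph{IEEE Trans. Aerosp. Electron. Syst.} 43, 2007.
\bibitem{chen} P.~C. Chen. Heuristic sampling: a method for predicting the performance of tree searching programs. \emph{SIAM J. Comput.} 21, 1992.
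\bibitem{chennetier} G. Chennetier, H. Chraibi, A. Dutfoy and J. Garnier. Adaptive importance sampling based on fault tree analysis for piecewise deterministic Markov process. arXiv:2210.16185.
\bibitem{source} H. Chraibi, A. Dutfoy, T. Galtier and J. Garnier. Application of the interacting particle system method to piecewise deterministic Markov processes used in reliability. arXiv:1905.09044.
\bibitem{optimal} H. Chraibi, A. Dutfoy, T. Galtier and J. Garnier. Optimal potential functions for the interacting particle system method. arXiv:1811.10450.
\bibitem{davis} M.~H.~A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.
\bibitem{delmoral} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{dmg} P. Del Moral and J. Garnier. Genealogical particle analysis of rare events. \emph{Ann. Appl. Probab.} 15, 2005.
\bibitem{dupuis} P. Dupuis and H. Wang. Subsolutions of an Isaacs equation and efficient schemes for importance sampling. \emph{Math. Oper. Res.} 32, 2007.
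\bibitem{goswami} A. Goswami and F. Le Gland. Marginalization for rare event simulation in switching diffusions. arXiv:1412.5752.
\bibitem{hsn} P. Heidelberger, P. Shahabuddin and V.~F. Nicola. Bounded relative error in estimating transient measures of highly dependable non-Markovian systems. \emph{ACM Trans. Model. Comput. Simul.} 4, 1994.
\bibitem{huber} G.~A. Huber and S. Kim. Weighted-ensemble Brownian dynamics simulations for protein association reactions. \emph{Biophys. J.} 70, 1996.
\bibitem{juneja} S. Juneja and P. Shahabuddin. Fast simulation of Markov chains with small transition probabilities. \emph{Management Sci.} 47, 2001.
\bibitem{krystul} J. Krystul, F. Le Gland and P. Lezaud. Sampling per mode for rare event simulation in switching diffusions. \emph{Stochastic Process. Appl.} 122, 2012.
\bibitem{labeau} P.-E. Labeau. Probabilistic dynamics: estimation of generalized unreliability through efficient Monte Carlo simulation. \emph{Ann. Nucl. Energy} 23, 1996.
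\bibitem{nakayama} M.~K. Nakayama and P. Shahabuddin. Quick simulation methods for estimating the unreliability of regenerative models of large, highly reliable systems. \emph{Probab. Engrg. Inform. Sci.} 18, 2004.
\bibitem{ocinneide} C.~A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.} 65, 1993.
\bibitem{zva} D. Reijsbergen, P.-T. de Boer, W. Scheinhardt and S. Juneja. Path-ZVA: general, efficient and automated importance sampling for highly reliable Markovian systems. arXiv:1806.11255.
\bibitem{shahabuddin} P. Shahabuddin. Importance sampling for the simulation of highly reliable Markovian systems. \emph{Management Sci.} 40, 1994.
\bibitem{was} R.~J. Webber, D. Aristoff and G. Simpson. A splitting method to reduce MCMC variance. arXiv:2011.13899.
\end{thebibliography}

\end{document}
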